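\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Source Delay under Arbitrary Stationary Mobility: A Separation Theorem and a Sharp Speed Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The source delay of a mobile ad hoc network is known exactly when the nodes are placed afresh in every slot and the traffic is Bernoulli. This paper treats any stationary link process and any stationary traffic independent of it. Work is divisible, and we measure the throughput under either a deadline $b$ or a buffer of size $b$. To the traffic and to the link we attach one random variable each, its rate profile, defined by testing that process alone against constant rates. We prove that the expected minimum of the two profiles lies between the throughputs at budgets $b$ and $2b$. In continuous time it follows that running the link process $K$ times faster never lowers the throughput, provided that the budget is multiplied by $1+1/K$. This factor is optimal for every irrational $K$, and with no extra budget the loss can grow by an unbounded factor even for Poisson traffic. The result is a sharp counterpart, for deadline and overflow losses, of Ross's second conjecture. We also give versions for optimal offline schedules on routes with mutually independent links, and for the moments of order $p>1$ of the backlog in an unlimited buffer.
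\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a mobile ad hoc network (MANET), the motion of the nodes decides when a packet can be sent. Mobility raises the throughput of such networks \cite{GT}, but it also makes their delay hard to predict \cite{NM}. Every delay guarantee has to account first for the source delay, the time for which a packet stays at the node that generated it.

Gao, Shen, Jiang and Li \cite{Gao} found the distribution of the source delay for a finite buffer and the scheme PD-$f$, which dispatches each packet up to $f$ times. Their analysis needs independent and identically distributed (IID) node positions and Bernoulli traffic. IID mobility stands for infinitely fast motion, so two questions remain. What determines the source delay when the mobility and the traffic have arbitrary memory? And does a guarantee obtained at one speed survive when the nodes move faster?

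The second question is an old one in queueing theory. Ross \cite{Ross} conjectured in 1978 that a queue with modulated Poisson arrivals has a smaller mean wait when the modulation runs faster. This second conjecture of Ross holds for special Markov environments \cite{CCP,BR}, and Shmalo \cite{Shmalo} recently disproved it in general. It is therefore natural to ask what is true for all environments.

We answer both questions for losses caused by a deadline or by a finite buffer. The traffic and the link may be any two independent stationary processes with finite mean rates. No Markov, mixing or tail assumption is made, and the load is arbitrary. The contributions are as follows.

\begin{itemize}
\item We prove a separation theorem. Let $T(b)$ be the throughput of divisible work under a deadline $b$, or with a buffer $b$. There are independent random variables $R_0(b)$, determined by the traffic alone, and $R_1(b)$, determined by the link alone, such that
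\[
T(b)\le \E\min\{R_0(b),R_1(b)\}\le T(2b).
\]
This determines, within a factor of two, the deadline or buffer needed for any target loss, however small. The factor two is optimal.

\item We derive a speed law in continuous time. If $T_v$ is the throughput when the link process runs at speed $v$, then
\[
T_{Kv}\big((1+1/K)\,b\big)\ge T_v(b)\qquad\text{for all }K>0 .
\]
For every irrational $K$, no smaller factor is valid for all inputs. In particular, doubling the deadline or the buffer protects against every speed-up, and no smaller multiple does.

\item We extend the inequalities to optimal offline schedules on a route with $H$ mutually independent links, with factors $H+1$ and $1+H/K$. For one link and an unlimited buffer, we show that a speed-up by $K$ multiplies the $L^p$ norm of the backlog by at most $(1+1/K)\,p/(p-1)$, for $p>1$.
\end{itemize}

Section~\ref{s:pre} sets up the model. Section~\ref{s:frame} gives two inequalities for periodic inputs, and Section~\ref{s:main} draws the main theorems from them. Examples follow in Section~\ref{s:ex}, earlier work is discussed in Section~\ref{s:rel}, and Section~\ref{s:con} concludes.

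\section{Preliminaries}\label{s:pre}

This section defines the inputs and the throughput, and relates them to the PD-$f$ scheme.

\subsection{System Models}

Time is either slotted ($\mathbb{Z}$) or continuous ($\mathbb{R}$). An \emph{input} is a stationary nonnegative random measure on the time axis with finite mean rate. We write $\theta$ for the input with constant rate $\theta$.

\textbf{Traffic Model:} The input $X_0$ has mean rate $\lambda>0$, and $X_0(I)$ is the work generated at the source during $I$. Work is divisible. A packet is an atom of $X_0$.

\textbf{Mobility and Link Model:} The work has to cross $H\ge1$ links in order. Link $i$ can carry $X_i(I)$ units during $I$. The input $X_i$ accounts for mobility, interference and medium access. Throughout, $X_0,\dots,X_H$ are mutually independent. The source queue is the case $H=1$, where this says only that the transmission opportunities are independent of the source's own traffic.

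\textbf{Speed:} In continuous time, the input $X$ at speed $v>0$ is
\[
X^{(v)}(I)=X(vI)/v .
\]
If the link rate is a function $\mu(t)$ of the node positions, then $X^{(v)}$ has rate $\mu(vt)$. The nodes follow the same trajectories $v$ times faster, and the mean rate is unchanged.

\subsection{Schedules and Throughput}

A \emph{schedule} is a measure $\pi$ on tuples $t_0\le t_1\le\dots\le t_H$ whose $i$-th marginal is at most $X_i$. A tuple describes work that is generated at $t_0$ and crosses link $i$ at $t_i$. Work outside the schedule is lost. A \emph{budget} $b\ge0$ imposes one of two constraints.
\begin{itemize}
\item \emph{Deadline:} $t_H-t_0\le b$ for $\pi$-almost every tuple. In slotted time, deadlines are integers.
\item \emph{Buffer:} $\pi\{t_0\le u<t_H\}\le b$ for every time $u$.
\end{itemize}
Unless a type is named, each statement holds for both types, with the same type used throughout the statement.

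Let $F(I)$ be the largest mass of a schedule that meets the budget and has all its times in $I$. Put $e=\lambda b$ for a deadline and $e=b$ for a buffer.

\begin{lemma}\label{l:T}
The limit $T(b)=\lim_{L\to\infty}\E F([0,L))/L$ over integers $L$ exists, and
\begin{equation}\label{e:add}
L\,T(b)-e\le \E F([0,L))\le L\,T(b).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:basic}.
\end{IEEEproof}

We call $T(b)$ the \emph{throughput}, and write $T(X_0,X_1;b)$ to display the inputs when $H=1$. A schedule may use knowledge of the future. At a source this gives no advantage, by the following standard fact.

\begin{lemma}\label{l:fcfs}
Let $H=1$. Suppose that time is slotted, or that $X_0$ consists of locally finitely many packets and $X_1$ has a rate. Start the source empty at time $0$.
\begin{enumerate}
\item First-come-first-served (FCFS) service that discards expired work sends $F([0,L))$ during $[0,L)$ under a deadline $b$.
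\item Suppose that a work-conserving source discards work only on arrival, and only when the link is fully used and at least $b$ units remain stored. Then it sends at least the value of $F([0,L))$ for a buffer $b$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:basic}.
\end{IEEEproof}

For a deadline and $H=1$, the ratio $T(b)/\lambda$ is thus the largest fraction of work that any discipline can send with source delay at most $b$. It is the best attainable value at $b$ of the distribution function of the source delay.

\subsection{The PD-$f$ Scheme}\label{s:pdf}

We count a direct transmission to the destination as one ordinary dispatch. This agrees with \cite{Gao} for $f=1$. For $f>1$ it omits the early removal of a directly delivered packet.

In the slotted model of \cite{Gao}, a packet brings $f$ units of work, available from the next slot. Let $X_1(t)\in\{0,1\}$ indicate a dispatch opportunity in slot $t$. Channel access ignores the queues, so $X_1$ is independent of $X_0$ for any mobility that is independent of the traffic. A buffer for $M$ packets holds at most $Mf$ units, and it rejects a packet only when it holds at least $(M-1)f+1$. By Lemma~\ref{l:fcfs}, the drop probability $P_{\rm drop}$ satisfies
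\[
T\big((M-1)f\big)\le\lambda(1-P_{\rm drop})\le T(Mf).
\]

In continuous time, suppose that the opportunities form a Poisson process of rate $\mu(vt)$, given the trajectories. Equivalently, each dispatch needs an independent exponential amount of work with mean one, served at rate $\mu(vt)$. We include these amounts in $X_0$. By the memoryless property, FCFS with deadline $b$ then loses a fraction $1-T(b)/\lambda$ of the dispatches.

\section{Smoothing-Based Theoretical Framework}\label{s:frame}

In this section time is slotted, and all sequences are nonnegative with period $P\ge2$.

\subsection{Balanced Smoothing}

\begin{definition}
A sequence $\tilde x$ is a \emph{$b$-smoothing} of $x$ in the following cases.
\begin{itemize}
\item \emph{Deadline:} there are $m(t,s)=m(t+P,s+P)\ge0$, vanishing unless $t\le s\le t+b$, with $\sum_s m(t,s)=x(t)$ and $\sum_t m(t,s)=\tilde x(s)$.
\item \emph{Buffer:} $\tilde x(t)=x(t)-r(t)+r(t-1)$ for a periodic sequence $r$ with values in $[0,b]$.
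\end{itemize}
The \emph{balanced} $b$-smoothing minimizes $\sum_{t=0}^{P-1}\tilde x(t)^2$.
\end{definition}

The $b$-smoothings form a compact convex set, so the balanced one exists and is unique. It has the same mean as $x$, and it equals $x$ when $x$ is constant. From now on $\tilde x$ denotes the balanced smoothing. This construction and the next lemma are well known in video smoothing \cite{Salehi} and load balancing \cite{Hajek}.

\begin{lemma}\label{l:kkt}
For a deadline, put $\ell(t)=\min_{t\le s\le t+b}\tilde x(s)$. Then $m(t,s)>0$ implies $\tilde x(s)=\ell(t)$. For a buffer, $\tilde x(t+1)>\tilde x(t)$ implies $r(t)=0$, and $\tilde x(t+1)<\tilde x(t)$ implies $r(t)=b$.
\end{lemma}
\begin{IEEEproof}
Otherwise a small periodic change of $m$ or $r$ moves mass from a larger entry of $\tilde x$ to a smaller one. This lowers the sum of squares.
\end{IEEEproof}

\subsection{Two Basic Inequalities}

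Fix $H+1$ periodic sequences. Shift them by independent uniform elements of $\{0,\dots,P-1\}$, and call the results $x_0,\dots,x_H$. The objects $\tilde x_i,m_i,\ell_i,r_i$ are chosen before shifting and are shifted with $x_i$. Let $\tau(b)$ be the supremum of the mass per slot over $P$-periodic schedules for $x_0,\dots,x_H$ with budget $b$.

\begin{lemma}\label{l:ach}
If each $x_i$ is smoothed with budget $b_i$, then
\[
\E\,\tau(b_0+\dots+b_H)\ge \E\min_i\tilde x_i(0).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:ach}.
\end{IEEEproof}

\begin{lemma}\label{l:conv}
If every $x_i$ is smoothed with budget $b$, then
\[
\E\,\tau(b)\le \E\min_i\tilde x_i(0).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:conv}.
\end{IEEEproof}

Lemma~\ref{l:ach} expresses the familiar idea of smoothing streams separately and then combining them with no further buffer \cite{ZKST,RRR}. Lemma~\ref{l:conv} is the main new step. It says that a scheduler that sees all the inputs does no better, on average, than separate smoothers that each have its whole budget. The statement can fail for particular shifts, so independence is essential.

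\section{Source Delay Analysis}\label{s:main}

We return to general stationary inputs.

\subsection{Rate Profiles and Separation}

\begin{lemma}\label{l:prof}
For every input $X$ and budget $b$ there is a nonnegative random variable $R(X,b)$, unique in law, such that for all $\theta\ge0$,
\begin{equation}\label{e:prof}
T(X,\theta;b)=T(\theta,X;b)=\E\min\{R(X,b),\theta\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:lim}.
\end{IEEEproof}

We call $R(X,b)$ the \emph{rate profile} of $X$. Its tail $\Pr\{R(X,b)>\theta\}$ is the right derivative of (\ref{e:prof}) in $\theta$. The profile of a mobility model is therefore found by offering constant-rate traffic to the link.

\begin{theorem}[Separation]\label{t:sep}
Let $X_0,\dots,X_H$ be independent inputs in slotted or continuous time. Write $R_i(b)=R(X_i,b)$, and take these variables independent over $i$. For all budgets $b,b_0,\dots,b_H$,
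\begin{align}
T(b)&\le\E\min_i R_i(b),\label{e:up}\\
T(b_0+\dots+b_H)&\ge\E\min_i R_i(b_i).\label{e:low}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:lim}.
\end{IEEEproof}

Put $S(b)=\E\min_iR_i(b)$. For a target loss fraction $\varepsilon$, let $b_\varepsilon$ be the infimum of the budgets with $T(b)\ge(1-\varepsilon)\lambda$, and define $\beta_\varepsilon$ in the same way from $S$. Theorem~\ref{t:sep} gives
\[
\beta_\varepsilon\le b_\varepsilon\le(H+1)\,\beta_\varepsilon .
\]
For $H=1$, the best attainable value of each quantile of the source delay is thus known within a factor of two. The factor does not depend on the load, on $\varepsilon$, or on the time scales of the inputs.

\begin{remark}
The theorem also compares mobility models. Suppose that at budget $b$ one link carries at least as much as another for every constant-rate traffic. Condition on $R_0(b)$ and use (\ref{e:prof}). It follows that for every independent traffic, the first link carries at least as much with budget $2b$ as the second does with budget $b$.
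\end{remark}

\subsection{The Effect of Speed}

Let $T_v$ be the throughput for $X_0,X_1^{(v)},\dots,X_H^{(v)}$. The traffic is left unchanged.

\begin{theorem}[Speed law]\label{t:speed}
For independent inputs in continuous time, and all $v,K>0$ and $b\ge0$,
\begin{equation}\label{e:speed}
T_{Kv}\big((1+H/K)\,b\big)\ge T_v(b).
\end{equation}
For $H=1$, every irrational $K>0$ and every $0\le c<1+1/K$, there are independent inputs with load below one such that $T_1(1)=\lambda$ and $T_K(c)<\lambda$.
\end{theorem}
\begin{IEEEproof}
Multiplying all times and masses by $v$ turns $X^{(v)}$ into $X$. It preserves constant-rate inputs and throughputs, and it multiplies either type of budget by $v$. Hence $R(X^{(v)},b)$ has the law of $R(X,vb)$. In particular, $R(X_i^{(Kv)},b/K)$ has the law of $R(X_i^{(v)},b)$.

Apply (\ref{e:low}) at speed $Kv$, with $b_0=b$ and $b_i=b/K$ for $i\ge1$. Its right side equals the right side of (\ref{e:up}) at speed $v$. This proves (\ref{e:speed}). The examples are in Appendix~\ref{a:sharp}.
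\end{IEEEproof}

\begin{remark}
For $H=1$, suppose that $T(c_1b)\le S(b)\le T(c_2b)$ held for all inputs. By (\ref{e:prof}) and the scaling above, $S(b)$ is nondecreasing in the speed. We would get $T_K(c_2b)\ge T_1(c_1b)$ for all $K>1$. Letting $K\downarrow1$ through irrationals forces $c_2\ge2c_1$. So the factor two in the separation theorem is optimal as well.
\end{remark}

\subsection{Unlimited Buffer}

For $H=1$ in continuous time, a source that discards nothing has the stationary backlog
\[
V_v=\sup_{u\ge0}\big\{X_0((-u,0])-X_1^{(v)}((-u,0])\big\}.
\]
The factor $1+1/K$ appears here too.

\begin{theorem}\label{t:inf}
For independent inputs and all $v,K>0$, $p>1$ and $y>x\ge0$,
\begin{align}
\|V_{Kv}\|_p&\le\Big(1+\frac1K\Big)\frac{p}{p-1}\,\|V_v\|_p,\label{e:mom}\\
\Pr\{V_{Kv}>(1+1/K)\,y\}&\le\frac{2\,\E(V_v-x)^+}{y-x}.\label{e:tail}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:inf}.
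\end{IEEEproof}

\section{Illustrations}\label{s:ex}

All examples here have $H=1$ and continuous time.

\subsection{From IID Mobility to General Mobility}

Take the continuous-time PD-$1$ source of Section~\ref{s:pdf} with Poisson traffic and a deadline $b$. A constant opportunity rate $\theta$ is the analogue of IID mobility. The source is then an $M/M/1$ queue with impatient customers \cite{Barrer}, and a packet misses its deadline with probability
\[
p(\theta,b)=\frac{\theta-\lambda}{\theta\exp((\theta-\lambda)b)-\lambda},
\qquad p(\lambda,b)=\frac1{1+\lambda b}.
\]
Thus $\E\min\{R_0(b),\theta\}=\lambda(1-p(\theta,b))$. For any stationary mobility independent of the traffic, Theorem~\ref{t:sep} bounds the miss probability by
\[
\E\,p(R_1(b),b)\le P_{\rm miss}(b)\le\inf_{0\le a\le b}\E\,p(R_1(a),b-a).
\]
Both sides are the constant-rate formula averaged over a rate profile of the link.

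\subsection{A Case of Equality}

Let $X_0$ and $X_1$ be Poisson processes of unit atoms with rate one, and take a buffer $b=1$. Against a constant rate $\theta$, each arrival refills the buffer, so $T(X_0,\theta;1)=\theta(1-\exp(-1/\theta))$. Hence $1/R_i(1)$ has density $g\exp(-g)$, and
\[
S(1)=2\int_0^\infty \exp(-g)\big(1-(1+g)\exp(-g)\big)\,dg=\tfrac12 .
\]
This is the throughput of the $M/M/1/1$ queue. So (\ref{e:up}) can be an equality when both inputs are random.

\subsection{Speed-Up with No Extra Budget}

Return to the PD-$1$ source with Poisson traffic and deadline $1$. Let $\mu$ have period one and a uniform phase. Let it equal $2h$ on the first half of each period and $0$ on the second. As $\lambda\to0$, packets cease to interact, and $P_{\rm miss}$ tends to $\E\exp(-X_1^{(v)}([0,1]))$.

At $v=1$ the available service is exactly $h$. At $v=3/2$ it is uniform on $[2h/3,4h/3]$. The speed-up therefore multiplies the limiting miss probability by $\sinh(h/3)/(h/3)$, which is unbounded in $h$. By Theorem~\ref{t:speed}, extending the deadline to $5/3$ removes the whole increase. Periodic inputs were used to test Ross's conjectures in \cite{Heyman}.

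\section{Related Works}\label{s:rel}

The related literature falls into three groups.

\subsection{Delay in MANETs}

Exact delay results are available under IID mobility for two-hop relaying \cite{NM} and for the source queue \cite{Gao}. A queueing model with limited relay buffers is developed in \cite{Liu}. Ramesan and Baccelli \cite{RB} consider a queue in a Poisson field of moving interferers, and compare its workloads at different speeds in the increasing convex order. Each of these works uses the structure of its mobility model.

\subsection{Ross's Conjectures}

Rolski \cite{Rolski} proved Ross's first conjecture, that averaging the arrival intensity lowers the mean wait. Heyman \cite{Heyman} disproved the corresponding conjecture for lost customers. The second conjecture was proved for classes of stochastically monotone Markov environments in \cite{CCP,BR}; see Leskel\"a \cite{Leskela} for a survey. Shmalo \cite{Shmalo} gave finite-state counterexamples, and characterized the service laws for which the second-order workload coefficient is always monotone.

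That work concerns modulated Poisson input. Theorem~\ref{t:speed} concerns lost work and allows extra budget, so it is not Ross's original statement. It holds for arbitrary independent stationary inputs, where we know of no earlier comparison between two finite speeds.

\subsection{Smoothing and Effective Rates}

Effective bandwidth \cite{Kelly} and effective capacity \cite{WN} also describe traffic and links separately. Under large-deviation assumptions they give decay rates for large buffers or delays. Optimal smoothing is due to Salehi et al.\ \cite{Salehi}, and Hajek \cite{Hajek} studied balanced loads in general assignment problems. Smoothing followed by bufferless multiplexing gives the guarantees of \cite{ZKST,RRR}, and (\ref{e:low}) is in that tradition. To our knowledge the matching converse (\ref{e:up}) is new. It makes the description two-sided at every finite budget, and the speed law depends on it.

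\section{Conclusion}\label{s:con}

When the traffic and the link are stationary and independent, their rate profiles determine the deadline or buffer that a source needs within a factor of two. A speed-up by $K$ costs at most a factor $1+1/K$ in that budget, and for irrational $K$ it can cost this much. We have not determined the best factor for rational $K$ or for longer routes. The route results do not cover dependent links, and Theorem~\ref{t:inf} does not cover $p=1$.

\appendices

\section{Proofs of Lemmas~\ref{l:T} and~\ref{l:fcfs}}\label{a:basic}

\emph{Lemma~\ref{l:T}.} Schedules on adjacent intervals can be added. Conversely, a schedule splits at a time $c$ once we delete the mass with $t_0<c\le t_H$. This mass is at most $b$ for a buffer and at most $X_0([c-b,c))$ for a deadline, so its mean is at most $e$. Hence $\E F([0,L))$ is superadditive and $\E F([0,L))+e$ is subadditive. Fekete's lemma gives the limit and (\ref{e:add}).

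\emph{Lemma~\ref{l:fcfs}.} Consider a busy period that starts at $s$. We show that no schedule sends more of the work arriving in this period than the source does. This is clear if all of it is sent.

For a deadline, let $t$ be the latest arrival time in the period of work that is not sent before $L$. Under FCFS, the link is fully used during $[s,t+b]\cap[0,L)$ on work that arrived in $[s,t]$. No schedule can send more of that work. The later work of the period is sent in full.

For a buffer, suppose first that the period is unfinished at $L$. Then the link is fully used on $[s,L)$, and the claim follows. Otherwise let $t$ be the last time in the period at which work is discarded. Of the work arriving in $[s,t]$, the source sends at least $X_1([s,t])+b$, and a schedule sends at most this amount. The later work is again sent in full. Summing over the busy periods completes the proof.

\section{Proof of Lemma~\ref{l:ach}}\label{a:ach}

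\emph{Deadline.} Put $\sigma_0=0$, $\sigma_i=b_1+\dots+b_i$, and $\phi(t)=\min_i\tilde x_i(t+\sigma_i)$. Define
\[
\pi(t_0,\dots,t_H)=\sum_{t:\,\phi(t)>0}\phi(t)\prod_{i=0}^H\frac{m_i(t_i,t+\sigma_i)}{\tilde x_i(t+\sigma_i)} .
\]
The $i$-th marginal at $t_i$ is at most $\sum_t m_i(t_i,t+\sigma_i)=x_i(t_i)$. In a nonzero term, $t_0\in[t-b_0,t]$ and $t_i\in[t+\sigma_{i-1},t+\sigma_i]$ for $i\ge1$. So the times are ordered and span at most $\sum_ib_i$. The mass per slot is the average of $\phi$. Since the shifts are independent and uniform, $\E\phi(t)=\E\min_i\tilde x_i(0)$.

\emph{Buffer.} Put $\phi(t)=\min_i\tilde x_i(t)$. We may assume $\phi\not\equiv0$. View $r_i$ as the content of an FCFS queue with arrivals $x_i$ and departures $\tilde x_i$. Mark a fraction $\phi(t)/\tilde x_i(t)$ of the mass that departs in slot $t$. Let $y_i$ be the arrival sequence of the marked mass and $w_i$ its stored amount. These sequences are periodic, with $0\le y_i\le x_i$, $0\le w_i\le b_i$, and
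\[
y_i(t)=\phi(t)+w_i(t)-w_i(t-1).
\]
Choose $\Phi$ with $\Phi(t)-\Phi(t-1)=\phi(t)$, and set
\[
Y_i=\Phi+w_i+b_{i+1}+\dots+b_H .
\]
Then $Y_i$ has increments $y_i$. Moreover $Y_{i-1}-Y_i=w_{i-1}+b_i-w_i\ge0$ and $Y_0-Y_H\le\sum_ib_i$.

For $z\in\mathbb{R}$, let $t_i(z)=\min\{t:Y_i(t)\ge z\}$. The image of Lebesgue measure under $z\mapsto(t_0(z),\dots,t_H(z))$ is a periodic schedule with marginals $y_i$. It stores $Y_0(u)-Y_H(u)$ at time $u$, and its mass per slot is the average of $\phi$. Taking expectations proves the lemma.

\section{Proof of Lemma~\ref{l:conv}}\label{a:conv}

To break ties, we compare pairs (value, index) in the lexicographic order $\prec$. For each type of budget we bound all periodic schedules by one quantity that depends only on the shifts, and then average it.

\subsection{Deadline}

Let $g_i(t)$ be the indicator of the event
\[
(\ell_i(t),i)\prec\big(\tilde x_j(t+b\one_{\{j>i\}}),\,j\big)\quad\text{for all }j\ne i .
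\]
Take a tuple $t_0\le\dots\le t_H\le t_0+b$, and let $i$ minimize $(\ell_i(t_i),i)$. For $j\ne i$, the slot $t_i+b\one_{\{j>i\}}$ lies in $[t_j,t_j+b]$. The value of $\tilde x_j$ in that slot is therefore at least $\ell_j(t_j)$, and so $g_i(t_i)=1$.

Every admissible tuple thus has $\sum_ig_i(t_i)\ge1$. Integrating against a periodic schedule gives
\begin{equation}\label{e:cover}
P\,\tau(b)\le\sum_{i=0}^H\sum_{t=0}^{P-1}x_i(t)\,g_i(t).
\end{equation}

Define
\[
\psi_i(y)=\Pr\{(y,i)\prec(\tilde x_j(0),j)\text{ for all }j\ne i\}.
\]
Given the shift of $x_i$, the other shifts are independent and uniform. So the conditional mean of $g_i(t)$ is $\psi_i(\ell_i(t))$. By Lemma~\ref{l:kkt}, the mass $x_i(t)$ is moved only to slots where $\tilde x_i=\ell_i(t)$. Hence
\[
\sum_{t=0}^{P-1}x_i(t)\,\psi_i(\ell_i(t))=\sum_{s=0}^{P-1}\tilde x_i(s)\,\psi_i(\tilde x_i(s)).
\]
Taking expectations in (\ref{e:cover}) now yields
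\[
\E\,\tau(b)\le\sum_i\E\big[\tilde x_i(0)\,\psi_i(\tilde x_i(0))\big]=\E\min_i\tilde x_i(0).
\]

\subsection{Buffer}

Fix a periodic schedule. Put $y_i(t)=\pi\{t_i=t\}$ and $q_i(t)=\pi\{t_i\le t<t_H\}$. Then
\begin{gather}
b\ge q_0(t)\ge q_1(t)\ge\dots\ge q_H(t)=0,\label{e:q}\\
y_H(t)+q_i(t)-q_i(t-1)=y_i(t)\le x_i(t).\nonumber
\end{gather}
With $d_i=r_i-q_i$, the second line gives
\[
y_H(t)\le\tilde x_i(t)+d_i(t)-d_i(t-1)\quad\text{for every }i .
\]
Call the index of the $\prec$-smallest coordinate of a vector its \emph{leader}. Let $I(t)$ be the leader of $(\tilde x_0(t),\dots,\tilde x_H(t))$. Take $i=I(t)$ and sum by parts over a period:
\begin{equation}\label{e:parts}
\sum_ty_H(t)\le\sum_t\min_i\tilde x_i(t)+\sum_t\Delta(t),
\end{equation}
where $\Delta(t)=d_{I(t)}(t)-d_{I(t+1)}(t)$.

Fix $t$. Pass from the vector at $t$ to the vector at $t+1$ by updating the coordinates $j=0,\dots,H$ in turn. Then $\Delta(t)$ is the sum of $d_{\rm old}(t)-d_{\rm new}(t)$ over the changes of leader.

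When $j$ is updated, let $k=k_j(t)$ be the leader among the other coordinates. Let $A_j(t)$ and $A_j'(t)$ indicate that $j$ is the overall leader just before and just after its update. Put
\[
c_j(t)=b\one_{\{k<j\}}-r_k(t).
\]
The leader can change in only two ways. We use Lemma~\ref{l:kkt} and (\ref{e:q}), with all terms evaluated at $t$.
\begin{itemize}
\item It changes from $j$ to $k$. Then $\tilde x_j$ rises, so $r_j=0$ and
\[
d_j-d_k=q_k-q_j-r_k\le c_j .
\]
\item It changes from $k$ to $j$. Then $\tilde x_j$ falls, so $r_j=b$ and
\[
d_k-d_j=r_k-b+q_j-q_k\le-c_j .
\]
\end{itemize}
Consequently
\begin{equation}\label{e:cancel}
\Delta(t)\le\sum_{j=0}^Hc_j(t)\big(A_j(t)-A_j'(t)\big).
\end{equation}
The right side does not depend on the schedule.

In the $j$-th term, condition on all shifts except that of $x_j$. This fixes $c_j(t)$ and all the other coordinates at the moment of the update. The indicators $A_j(t)$ and $A_j'(t)$ are then one and the same function, applied to $\tilde x_j(t)$ and to $\tilde x_j(t+1)$. These two variables have the same conditional law. So every term in (\ref{e:cancel}) has mean zero.

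Insert (\ref{e:cancel}) into (\ref{e:parts}), take the supremum over schedules, and then take expectations. This gives $\E\,\tau(b)\le\E\min_i\tilde x_i(0)$.

\section{Proofs of Lemma~\ref{l:prof} and Theorem~\ref{t:sep}}\label{a:lim}

We use two facts about nonnegative random variables with uniformly bounded means.
\begin{itemize}
\item[(a)] If $\E\min\{Z_n,\theta\}$ converges for every $\theta\ge0$, then $Z_n$ converges in law to some $Z$, and the limit is $\E\min\{Z,\theta\}$. Indeed, the sequence is tight, and this function of $\theta$ determines a law.
\item[(b)] If $Z_{0,n},\dots,Z_{H,n}$ are independent and each converges in law, then $\E\min_iZ_{i,n}$ converges to the expected minimum of independent limits. Indeed, Markov's inequality for two of them gives $\Pr\{\min_iZ_{i,n}>z\}\le C/z^2$, so the minima are uniformly integrable.
\end{itemize}

\subsection{Slotted Time}

Take independent uniform $U_i\in\{0,\dots,P-1\}$, independent of the inputs, and put
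\[
x_i(t)=X_i\big((t+U_i)\bmod P\big).
\]
Given the $U_i$, cut $[0,P)$ at the points $P-U_i$ into at most $H+2$ intervals. On each interval, every $x_i$ is a fixed translate of $X_i$. By independence and stationarity, $(x_i)_i$ has there the same joint law as $(X_i)_i$.

The sum of $F$ over these intervals is at most $P\tau(b)$. As in Appendix~\ref{a:basic}, it falls short of $P\tau(b)$ by at most $e$ per interval in expectation. With (\ref{e:add}), we obtain
\begin{equation}\label{e:per}
|\E\,\tau(b)-T(b)|\le(H+2)\,e/P .
\end{equation}

Given the inputs, Lemmas~\ref{l:ach} and~\ref{l:conv} apply to the $x_i$. First take $H=1$, with an input $X$ and a constant $\theta$ in either order. In Lemma~\ref{l:ach}, give budget $b$ to $X$ and budget $0$ to the constant. The two lemmas then have the same right side, so
\[
\E\,\tau(b)=\E\min\{\tilde x(0),\theta\}.
\]
The mean of $\tilde x(0)$ is the mean rate of $X$. Let $P\to\infty$. By (\ref{e:per}) and (a), $\tilde x(0)$ converges in law to a variable that satisfies (\ref{e:prof}). This proves Lemma~\ref{l:prof}.

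For general inputs, $\tilde x_i(0)$ depends only on $(X_i,U_i)$, so these variables are independent. Letting $P\to\infty$ in Lemmas~\ref{l:ach} and~\ref{l:conv}, with (\ref{e:per}) and (b), gives (\ref{e:low}) and (\ref{e:up}).

\subsection{Continuous Time}

For $\delta=1/n$, consider the slotted inputs $X_i([t\delta,(t+1)\delta))$. Keep a buffer $b$ unchanged. Replace a deadline $b$ by any integers $b_\delta\ge b/\delta$ with $\delta b_\delta\to b$. Let $T^\delta$ be the throughput per slot. For an integer $L$, let $F^\delta$ be the optimum on the slots that make up $[0,L)$. We claim that $F^\delta\to F([0,L))$ for every realization.

Rounding the times of a schedule down to slots gives a slotted schedule within the budget. Hence $F^\delta\ge F([0,L))$.

Conversely, take an optimal slotted schedule. Spread the mass of each tuple of slots according to the product of the normalized restrictions of the $X_i$ to those slots. The resulting measures have marginals bounded by the $X_i$ on $[0,L)$, so they are tight. Any weak limit $\pi$ has the same bounds on its marginals and is supported on ordered tuples. It also meets a deadline $b$, which is a closed condition.

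For a buffer, the open set $\{t_0<u,\ t_H>u+\eta\}$ has mass at most $b$ whenever $\delta<\eta$. The same bound therefore holds for $\pi$. Let $\eta\downarrow0$, and then let $u$ decrease to a given $u_0$. Fatou's lemma gives $\pi\{t_0\le u_0<t_H\}\le b$. So $\pi$ is a schedule within the budget, and the claim follows.

Since $F^\delta\le X_0([0,L))$, the expectations converge too. The error $e$ in (\ref{e:add}) stays bounded as $\delta\to0$. Letting $L\to\infty$ then shows that $T^\delta/\delta\to T(b)$.

Apply this with one input constant. By (a), the slotted profiles divided by $\delta$ converge in law to variables that satisfy (\ref{e:prof}). By (b), the inequalities (\ref{e:up}) and (\ref{e:low}) pass to the limit. For deadlines in (\ref{e:low}), we use the integers $\lceil b_i/\delta\rceil$ and their sum.

\section{Sharpness in Theorem~\ref{t:speed}}\label{a:sharp}

Let $X_0$ have unit atoms on $U_0+\mathbb{Z}$. Let $X_1$ have atoms of size $1+\eta$ on $U_1+\mathbb{Z}$. Here $U_0,U_1$ are independent and uniform on $[0,1)$, and $\eta>0$ is chosen below. Then $\lambda=1$ and the load is below one. At speed $1$, each packet leaves at the next contact, before the next packet arrives. So $T_1(1)=1$ for both types of budget.

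At speed $K$, the link has atoms of size $(1+\eta)/K$ at spacing $1/K$. Consider a block of $n+1$ consecutive packets, the first at time $a$. A schedule with budget $c$ sends at most
\[
X_1^{(K)}([a,a+w])+c'
\]
of their work. Here $(w,c')=(n,c)$ for a buffer, and $(w,c')=(n+c,0)$ for a deadline.

Write $\{\cdot\}$ for the fractional part. With probability $1-\{Kw\}>0$, the interval $[a,a+w]$ contains only $\lfloor Kw\rfloor$ atoms of the link. The block then loses at least
\[
n+1-c'-(1+\eta)\frac{\lfloor Kw\rfloor}{K}\ \ge\ 1-c+\frac{\{Kw\}}{K}-\eta w .
\]
Since $K$ is irrational, $n$ can be chosen to make $\{Kw\}$ arbitrarily close to $1$. As $c<1+1/K$, the right side is positive for a suitable $n$ and a small enough $\eta$. Divide the packets into disjoint blocks of this size. Each block has the same positive lower bound on its expected loss, so $T_K(c)<1$.

\section{Proof of Theorem~\ref{t:inf}}\label{a:inf}

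Replacing $X_1$ by $X_1^{(v)}$, we may take $v=1$. We may also assume $\E V_1<\infty$. Define
\[
V(s,t)=\sup_{u\ge0}\big\{X_0((t-u,t])-X_1((s-u,s])\big\}.
\]
By independence, $s\mapsto V(s,0)$ and $t\mapsto V(0,t)$ are stationary processes with the marginal law of $V_1$.

Fix $u>0$. We cut the rectangle $(-Ku,0]\times(-u,0]$ into the diagonals $s=t+c$. For $-Ku<c<u$, put
\[
J_c=\{t\in(-u,0]:\ t+c\in(-Ku,0]\}.
\]
Fubini's theorem gives
\begin{align*}
\int X_0(J_c)\,dc&=Ku\,X_0((-u,0]),\\
\int X_1(J_c+c)\,dc&=u\,X_1((-Ku,0]).
\end{align*}
The interval $J_c$ has right end $\min\{0,-c\}$. So $X_0(J_c)-X_1(J_c+c)$ is at most $V(c,0)$ for $c\le0$, and at most $V(0,-c)$ for $c>0$. Integrate over $c$, divide by $Ku$, and take the supremum over $u$. This gives
\begin{equation}\label{e:max}
V_K\le M_1+M_0/K,
\end{equation}
where
\[
M_1=\sup_{w>0}\frac1w\int_{-w}^0\!V(s,0)\,ds,\quad
M_0=\sup_{w>0}\frac1w\int_{-w}^0\!V(0,t)\,dt .
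\]

We use the maximal and dominated ergodic theorems \cite[Ch.~1]{Krengel}. Let $Y$ be a nonnegative, measurable and integrable stationary process, and let $M^*=\sup_{w>0}w^{-1}\int_{-w}^0Y(t)\,dt$. Then
\begin{gather*}
y\Pr\{M^*>y\}\le\E\big[Y(0)\one_{\{M^*>y\}}\big],\\
\|M^*\|_p\le\frac p{p-1}\|Y(0)\|_p\qquad(p>1).
\end{gather*}
The second inequality and (\ref{e:max}) give (\ref{e:mom}). The first implies $(y-x)\Pr\{M_i>y\}\le\E(V_1-x)^+$ for $i=0,1$. A union bound in (\ref{e:max}) gives (\ref{e:tail}).

\begin{thebibliography}{99}

\bibitem{GT} M.~Grossglauser and D.~N.~C. Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.

\bibitem{NM} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{Gao} J.~Gao, Y.~Shen, X.~Jiang, and J.~Li, ``Source delay in mobile ad hoc networks,'' arXiv:1310.7444, 2013.

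\bibitem{Ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, 1978.

\bibitem{CCP} C.-S. Chang, X.~Chao, and M.~Pinedo, ``Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~23, 1991.

\bibitem{BR} N.~B\"auerle and T.~Rolski, ``A monotonicity result for the workload in Markov-modulated queues,'' \emph{J. Appl. Probab.}, vol.~35, 1998.

\bibitem{Shmalo} Y.~Shmalo, ``Finite-state counterexamples to Ross's second queueing conjecture,'' arXiv:2609.25084, 2026.

\bibitem{Salehi} J.~D. Salehi, Z.-L. Zhang, J.~Kurose, and D.~Towsley, ``Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing,'' \emph{IEEE/ACM Trans. Netw.}, vol.~6, no.~4, 1998.

\bibitem{Hajek} B.~Hajek, ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, 1990.

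\bibitem{ZKST} Z.-L. Zhang, J.~Kurose, J.~D. Salehi, and D.~Towsley, ``Smoothing, statistical multiplexing, and call admission control for stored video,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~15, no.~6, 1997.

\bibitem{RRR} M.~Reisslein, K.~W. Ross, and S.~Rajagopal, ``A framework for guaranteeing statistical QoS,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~1, 2002.

\bibitem{Barrer} D.~Y. Barrer, ``Queuing with impatient customers and ordered service,'' \emph{Oper. Res.}, vol.~5, 1957.

\bibitem{Heyman} D.~P. Heyman, ``On Ross's conjectures about queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~19, 1982.

\bibitem{Liu} J.~Liu, M.~Sheng, Y.~Xu, J.~Li, and X.~Jiang, ``End-to-end delay modeling in buffer-limited MANETs: A general theoretical framework,'' arXiv:1509.06969, 2015.

\bibitem{RB} N.~S. Ramesan and F.~Baccelli, ``How wireless queues benefit from motion: An analysis of the continuum between zero and infinite mobility,'' arXiv:2010.11749, 2020.

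\bibitem{Rolski} T.~Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~13, 1981.

\bibitem{Leskela} L.~Leskel\"a, ``Ross's second conjecture and supermodular stochastic ordering,'' arXiv:2204.11856, 2022.

\bibitem{Kelly} F.~P. Kelly, ``Notes on effective bandwidths,'' in \emph{Stochastic Networks: Theory and Applications}. Oxford Univ. Press, 1996.

\bibitem{WN} D.~Wu and R.~Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, no.~4, 2003.

\bibitem{Krengel} U.~Krengel, \emph{Ergodic Theorems}. Berlin: de Gruyter, 1985.

\end{thebibliography}

\end{document}
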